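# Asymptotic Optimality of Greedy Information Maximization in High-Dimensional Cascade Models with Gaussian Priors

Claude

*Autonomous unpublished manuscript*

**Information-maximizing design looks only one trial ahead. We ask how much is lost by not planning further when the number of parameters is large. We study the linear-nonlinear cascade model with a known smooth nonlinearity, finitely many possible responses, stimuli in the unit ball, and a well-conditioned gaussian prior. As the dimension $d$ grows, the greedy strategy needs only $1+o(1)$ times as many trials as the best adaptive design. This holds for both information and mean-square error, at every accuracy from a fixed fractional reduction of the prior error down to any inverse power of $d$. The number of trials is given by an explicit integral, and a version of the strategy based on a recursive gaussian approximation achieves it too. We assume neither monotonicity nor log-concavity. If the nonlinearity is flat at the origin, as for complex cells, we require the prior mean to have squared norm at least $(\log d)^{32}/d$.**

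## 1 Introduction

A trial in an adaptive experiment has two uses. It supplies information, and it helps the experimenter choose better stimuli later. The information-maximization ("infomax") strategy counts only the first (Lindley, 1956; MacKay, 1992). Counting both requires a dynamic program over posterior distributions, which is rarely feasible. We would therefore like to know what the simpler strategy gives up.

When the dimension is fixed and the number of trials tends to infinity, it gives up nothing. Paninski (2005) identified the limiting posterior covariance under infomax, and Kujala (2016) supplied complete proofs and a comparison with all adaptive strategies; see also Li and Zhao (2024). In that limit, however, almost every trial takes place after the parameter has been located, when there is little left to plan. Paninski's main motivation was the high-dimensional experiment, which may end while the error is still comparable to the parameter itself. There, the quality of the available stimuli depends throughout on what has been learned so far.

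We treat this regime for the cascade model of Paninski (2005, section 3.2), with a gaussian prior in place of a prior on the sphere. A stimulus $x$ in the unit ball of $\mathbb R^d$ produces a response
$$y\sim p(y\mid\langle\theta,x\rangle),$$
where $\theta\in\mathbb R^d$ is the unknown receptive field.

Several lines of work bear on the problem. Lewi, Butera, and Paninski (2009) made infomax practical for such models by means of a recursive gaussian approximation; their asymptotic analysis keeps $d$ fixed. Chen, Hassani, Karbasi, and Krause (2015) compared infomax with the best adaptive policy on finite hypothesis spaces, with a loss that depends on the noise and on the logarithm of the number of hypotheses. For linear gaussian observations, greedy design is closely related to water-filling, although it can be suboptimal on restricted stimulus sets (Liu, Chong, & Scharf, 2012; Mussmann, 2026). In that case the responses never affect the value of a stimulus.

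The closest high-dimensional results concern "ridge bandits" (Lattimore & Hao, 2021; Rajaraman, Han, Jiao, & Ramchandran, 2024; Rajaraman & Han, 2026). These papers bound the sample size for monotone or even nonlinearities, using purpose-built searches or stochastic gradient descent. The last two express their bounds as integrals along the learning trajectory, as we will. Their bounds do not determine the leading constant and do not concern infomax. On the other hand, they need no prior hint when the nonlinearity is flat at the origin.

Section 2 shows that infomax attains the optimal sample size, including the leading constant. Section 3 evaluates this sample size for two kinds of cell, and section 4 describes what remains open. Proofs are in the appendix.

## 2 Results

Trials are numbered $n=0,1,\dots$. A *design* chooses $x_n$, with $|x_n|\le1$, from the results of the first $n$ trials, possibly at random. The posterior after these $n$ trials is $p_n$, with mean $m_n$ and covariance $\Sigma_n$. We measure performance by
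$$I_N=I(\theta;\{x_n,y_n\}_{n<N}),\qquad \mathrm{risk}_N=E|\theta-m_N|^2 .$$

Fix a constant $A\ge2$. We let $d\to\infty$ under the following conditions.

1. The response set is finite, and each $p(y|t)$ is a positive, smooth function of $t\in\mathbb R$. Neither depends on $d$. There is a smallest $k\ge1$ such that $\partial_t^kp(y|0)\ne0$ for some $y$.
2. The prior is $\mathcal N(\mu_0,\Gamma_0)$, with $q_0\equiv|\mu_0|^2\le1$ and $\operatorname{tr}\Gamma_0=1$. The eigenvalues $\gamma_1\ge\dots\ge\gamma_d$ of $\Gamma_0$ lie in $[1/(Ad),A/d]$.
3. If $k\ge2$, then $q_0\ge(\log d)^{32}/d$.

Let $J(t)=\sum_y(\partial_tp(y|t))^2/p(y|t)$ be the scalar Fisher information, and define
$$h(q)=\max_{|r|\le1}\,(1-r^2)\,J(r\sqrt q).$$
This function describes a trade-off. Suppose the current estimate has squared length $q$. A stimulus component $r$ along that estimate moves the cell to the operating point $r\sqrt q$, and leaves power $1-r^2$ for probing other directions.

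We will compare the posterior with the extended Kalman filter, started at $(\mu_0,\Gamma_0)$:
$$\Gamma_{n+1}^{-1}=\Gamma_n^{-1}+J(c_n)x_nx_n^\top,\qquad \mu_{n+1}=\mu_n+s_n\Gamma_{n+1}x_n. \tag{2.1}$$
Here $c_n=\langle\mu_n,x_n\rangle$ and $s_n=\partial_t\log p(y_n|c_n)$. (For this recursion in other settings, see Ollivier, 2018, and de Vilmarest & Wintenberger, 2021.) Put
$$q_n=q_0+1-\operatorname{tr}\Gamma_n,\qquad a_n=q_n+\mathbf 1\{k=1\},\qquad \rho=(\log d)^{-4}.$$

We analyze two strategies.

- *Infomax* maximizes $G_n(x)=I(y;\theta|x)$, computed under the exact posterior $p_n$.
- *Filtered infomax* maximizes $J(\langle\mu_n,x\rangle)\,x^\top\Gamma_nx$. This is a simplified form of the method of Lewi et al. (2009).

In both, ties may be broken arbitrarily, and the maximum need only be attained within a factor $1-\epsilon_d$, for a deterministic $\epsilon_d\to0$.

An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(d^{-M})$ for every fixed $M$. Probabilities include the draw of $\theta$ from the prior.

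**Lemma 1 (Tracking).** *Assume conditions 1–3. Fix $\eta>0$ and a horizon $\bar N$ polynomial in $d$. For any design, let $\sigma$ be the first $n$ with $J(c_n)<\eta h(q_n)$. Then w.o.p., for all $n\le\min(\sigma,\bar N)$,*
$$|m_n-\mu_n|^2+\|\Sigma_n\|=O(\rho^2a_n),\qquad |\mu_n|^2=q_n+O(\rho a_n),$$
$$D_{KL}\big(p_n\,\|\,\mathcal N(\mu_n,\Gamma_n)\big)\le2\rho^2da_n .$$
*For either infomax strategy and small enough $\eta$, we have $\sigma>\bar N$ w.o.p.*

To state the main result, fix a target error $D\in(0,1]$. Let the water level $\ell(D)\in(0,\gamma_1]$ solve $\sum_j\min(\gamma_j,\ell)=D$. The rate-distortion function of the prior is
$$R(D)=\tfrac12\sum_j\log_+\big(\gamma_j/\ell(D)\big).$$
Define
$$T(D)=\int_D^1\frac{dD'}{\ell(D')^2\,h(q_0+1-D')}. \tag{2.2}$$

**Theorem 1 (Optimality of infomax).** *Assume conditions 1–3. Fix $\varepsilon\in(0,1)$, and let $D=D_d\in[d^{-A},1-1/A]$. For all large $d$:*

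*(a) Every design with $N\le(1-\varepsilon)T(D)$ has $I_N<R(D)$ and $\mathrm{risk}_N>D$.*

*(b) Infomax and filtered infomax with $N\ge(1+\varepsilon)T(D)$ have $I_N\ge R(D)$ and $\mathrm{risk}_N\le D$.*

**Corollary 1.** *Under the same conditions, the number of trials either infomax strategy needs to reach error $D$, or information $R(D)$, is $1+o(1)$ times the minimum over all designs.*

The competing design may know the target and the criterion and may plan the whole experiment. Infomax uses none of this knowledge.

The proof rests on two facts. First, the filter stays accurate as long as the stimuli avoid insensitive operating points, and infomax avoids them as long as the filter is accurate. Second, although infomax maximizes information rather than progress of the estimate, a Cauchy–Schwarz inequality converts the one into the other with asymptotically no loss.

Condition 3 is vacuous when $J(0)>0$. Otherwise some condition of this kind is needed: if $p(y|t)$ is even in $t$ and $\mu_0=0$, then $m_N=0$ under every design. The hint we require is small. Shifting a centered prior by such a $\mu_0$ costs only a power of $\log d$ in relative entropy, whereas $R(D)$ is at least of order $d$. We have not optimized the exponent 32.

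## 3 Applications

Take $\Gamma_0=I/d$, so that $\ell(D)=D/d$. For the comparisons with nonadaptive design, assume also that $J$ is bounded.

For fixed stimuli, the van Trees inequality (Gill & Levit, 1995) states that
$$\mathrm{risk}_N\ge\operatorname{tr}\Big(dI+\sum_nE\,J(\langle\theta,x_n\rangle)\,x_nx_n^\top\Big)^{-1}.$$
Any nonadaptive design reaching error $D$ therefore needs
$$N\ge\frac{d^2(1/D-1)}{\sup_{|x|\le1}E\,J(\langle\theta,x\rangle)}. \tag{3.1}$$

**3.1 Cells That Are Sensitive at the Origin.** Let $J(0)>0$ and $\mu_0=0$. By theorem 1, the error of infomax after $\alpha d^2$ trials converges to the solution of
$$\frac{dD}{d\alpha}=-D^2\,h(1-D),\qquad D(0)=1,$$
and no design has a smaller limiting error at any $\alpha$.

Equation 3.1 bounds nonadaptive designs by the same curve with $h$ replaced by $h(0)=J(0)$. At the other end, $D\sim1/(\alpha h(1))$ as $\alpha\to\infty$. The constant $h(1)=\max_{|t|\le1}(1-t^2)J(t)$ is the one in Paninski's fixed-dimensional calculation. The differential equation thus describes the whole passage from the nonadaptive rate to the classical infomax rate.

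**3.2 Complex Cells.** Let $k\ge2$, so that $J(t)\sim\kappa t^{2k-2}$ near zero for some $\kappa>0$. Then $h(q)\sim\kappa(k-1)^{k-1}k^{-k}q^{k-1}$. If $q_0\to0$, subject to condition 3, and $D\in(0,1)$ is fixed,
$$T(D)\sim\begin{cases}\dfrac4\kappa\,d^2\log(1/q_0),&k=2,\\[3mm] \dfrac{k^k}{\kappa(k-2)(k-1)^{k-1}}\;d^2q_0^{\,2-k},&k\ge3.\end{cases}$$

These expressions do not involve $D$. The error under infomax therefore falls from $1-o(1)$ to $o(1)$ abruptly, and at the earliest time possible for any design.

By equation 3.1, a nonadaptive design needs at least a constant times $d^2q_0^{1-k}$ trials. For $k=2$ and the weakest permitted hint, this is of order $d^3/(\log d)^{32}$, compared with $(4/\kappa+o(1))\,d^2\log d$ for infomax.

## 4 Directions

Theorem 1 does not cover a flat nonlinearity with a centered prior. The experiment then begins with a search in which the posterior is far from the filter. For an even nonlinearity with $k=2$, we expect infomax to recover $\pm\theta$ in $(4/\kappa+o(1))d^2\log d$ trials under the isotropic prior, but we have not proved this.

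The argument also uses a single linear filter, a known nonlinearity, and the freedom to present any stimulus of unit power. Planning may have first-order value when these assumptions fail, or when stimuli are strong enough that a typical trial carries a fixed amount of information. Finally, our error terms decay only as powers of $1/\log d$, so they give no useful numerical guarantee at moderate $d$.

## Appendix A: Proofs

### A.1 Preliminaries

Write $\Lambda=\log d$, $H_n=h(q_n)$, and $b_n=\rho^2da_n$. Then $a_n\le3$, the sequences $a_n$ and $b_n$ are nondecreasing, and $b_0\ge\Lambda^{24}$.

Positive constants $c,C$ may depend on $A$, $p$, $\eta$, and the exponent of $\bar N$, but not on the design. We may therefore condition on a design's random seed and treat it as deterministic. We write $\mathcal F_n$ for the data from the first $n$ trials, $E_n$ for conditional expectation given $\mathcal F_n$, and $\lambda_j(\cdot)$ for the $j$th largest eigenvalue. The "direction" of a zero vector is an arbitrary fixed unit vector.

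For $q>0$ we have $h(q)=\max_{t^2\le q}(1-t^2/q)J(t)$, so $h$ is nondecreasing. Let $q\le2$, $a=q+\mathbf 1\{k=1\}>0$, and $H=h(q)$. Taylor's theorem gives $H\asymp a^{k-1}$. For $|t|\le4\sqrt a$ it also gives
$$p\ge c,\quad|\partial_tp|\le C\sqrt H,\quad|\partial_t^2p|\le C\sqrt{H/a},\quad J\le CH,\quad|J'|\le CH/\sqrt a. \tag{A.1}$$
Consequently, for $\delta\le1$,
$$|q'-q|\le\delta^2a\quad\Longrightarrow\quad h(q')=(1+O(\delta))\,h(q). \tag{A.2}$$

Define $B(D)=\sum_j(1/\ell(D)-1/\gamma_j)_+$. Differentiation gives $B'=-1/\ell^2$ and $R'=-1/(2\ell)$. We use the standard water-filling inequalities: if $F\succeq0$ and $\operatorname{tr}F\le B(D)$, then
$$\operatorname{tr}(\Gamma_0^{-1}+F)^{-1}\ge D,\qquad\tfrac12\log\det(I+\Gamma_0F)\le R(D). \tag{A.3}$$
To verify them, let $F_*$ have the eigenvectors of $\Gamma_0$ and eigenvalues $(1/\ell-1/\gamma_j)_+$, and put $\Gamma_*=(\Gamma_0^{-1}+F_*)^{-1}$. Equality holds at $F_*$. For $i=1,2$,
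$$\operatorname{tr}\Gamma_*^i(F-F_*)\le\ell^i\operatorname{tr}(F-F_*)\le0.$$
These are the first-order optimality conditions for the two convex problems.

The function $\ell$ is convex, and $D/d\le\ell(D)\le AD/d$. In the range of theorem 1, it follows that $cd^2/D\le T(D)\le d^C$ and that, for small $\delta$,
$$T((1\pm\delta)D)=(1+O(\delta))T(D),\qquad R(D)-R((1+\delta)D)\ge c\delta d. \tag{A.4}$$

The gaussian rate-distortion theorem (Cover & Thomas, 1991) says that $\mathrm{risk}_N\le D$ implies $I_N\ge R(D)$. By equation A.4, and because $A$ and $\varepsilon$ are arbitrary, it is enough to prove

- $I_N\le R(D)+o(d)$ in case (a);
- $\mathrm{risk}_N\le(1+o(1))D$ in case (b).

Risk is nonincreasing in $N$, so in case (b) we take $N=\lceil(1+\varepsilon)T(D)\rceil$. For the theorem we choose $\bar N\ge4T(D)$.

### A.2 Tracking

We prove the first part of lemma 1 in a slightly more general form, needed in section A.3. The response on trial $n$ may have any $\mathcal F_n$-measurable law $\pi_n(y|t)$ on a fixed finite set. The filter uses its score $s_n$ and Fisher information $J_n$ at $c_n$. We require that, whenever $|\mu_n|^2\le4a_n$ and $|z|\le\sqrt{a_n}$,
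$$\frac{\pi_n(y|c_n+z)}{\pi_n(y|c_n)}=1+s_n(y)z+r_n(y,z),\qquad|s_n|\le C\sqrt{H_n},\quad|r_n|\le Cz^2\sqrt{H_n/a_n}, \tag{A.5}$$
and $\pi_n(y|c_n)\ge c$. For $\pi_n=p$, this follows from equation A.1.

Starting from the first trial at which $J_n<\eta H_n$ or $|\mu_n|^2>4a_n$, replace every stimulus by zero. These trials change neither the posterior nor the filter, and contribute zero to the sums below. On all other trials, $J_n\asymp H_n$. Each step moves the filter mean by at most $C/d$, so $|\mu_n|\le3\sqrt{a_n}$ always. We work with this stopped design.

Put
$$z_n=\langle\theta-\mu_n,x_n\rangle,\qquad v_n=x_n^\top\Gamma_nx_n\le A/d .$$
The eigenvalues of $\Gamma_0^{-1}\Gamma_n$ lie in $[d^{-C},1]$, an interval on which $-\log t\le C\Lambda(1-t)$. Hence
$$\sum_{i<n}J_iv_i\le2\log\det(\Gamma_0\Gamma_n^{-1})\le C\Lambda\operatorname{tr}\Gamma_0^{-1}(\Gamma_0-\Gamma_n)\le C\Lambda da_n. \tag{A.6}$$

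**Step 1: a reference law.** Let $\phi_n$ be the density of $\mathcal N(\mu_n,\Gamma_n)$. Define a law $Q_n$ by first drawing $y_i\sim\pi_i(\cdot|c_i)$ successively for $i<n$, and then drawing $\theta\sim\phi_n$. Let $P$ be the true joint law and $L_n=\log(dP/dQ_n)$.

We use the gaussian integral
$$E_{z\sim\mathcal N(\beta,w)}\,e^{sz-Jz^2/2}=(1+Jw)^{-1/2}\exp\frac{2s\beta-J\beta^2+ws^2}{2(1+Jw)}. \tag{A.7}$$
Since $\phi_{n+1}\propto\phi_ne^{s_nz_n-J_nz_n^2/2}$, it gives, with subscripts $n$ omitted on the right,
$$L_{n+1}-L_n=\log\frac{\pi(y|c+z)}{\pi(y|c)}-sz+\tfrac12Jz^2+\tfrac12(s^2-J)v+O(H^2v^2). \tag{A.8}$$

For any function $X$ of $\theta$ and $\mathcal F_n$,
$$P(X>2b_n,\ L_n\le b_n)\le E_{Q_n}\big[e^{b_n};X>2b_n\big]\le e^{-b_0}E_{Q_n}e^X.$$
Call $X$ *controlled* if $E_{Q_n}e^X\le e^{C\Lambda}$. For any prescribed family of at most $e^{\Lambda^{23}}$ controlled variables, it follows that w.o.p., for all $n\le\bar N$, the inequality $L_n\le b_n$ implies $X\le2b_n$ for every member indexed by time $n$.

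Three applications will be useful. Let $e$ be an $\mathcal F_n$-measurable vector. Let $\Xi:\mathbb R^d\to\mathbb R^j$ be an $\mathcal F_n$-measurable affine map whose covariance under $\phi_n$ is at least $I$. Then, w.o.p., $L_n\le b_n$ implies
$$|\langle\theta-\mu_n,e\rangle|\le C_1\rho\sqrt{a_n}\,|e|, \tag{A.9}$$
$$|\Xi(\theta)|^2\ge(1-\rho)j-2\rho da_n, \tag{A.10}$$
$$|\theta-\mu_n|^2\le(1+2\rho)\operatorname{tr}\Gamma_n+2\rho da_n\|\Gamma_n\|. \tag{A.11}$$
Here $C_1=\sqrt{8A}$. Gaussian moment generating functions show that the corresponding variables are controlled:
$$\frac{d\langle\theta-\mu_n,e\rangle^2}{4A|e|^2},\qquad\rho\big((1-\rho)j-|\Xi(\theta)|^2\big),\qquad\frac{\rho\big(|\theta-\mu_n|^2-(1+2\rho)\operatorname{tr}\Gamma_n\big)}{\|\Gamma_n\|}.$$

We now show that w.o.p. $L_n\le b_n$ for all $n\le\bar N$. The exceptional events in steps 2–5 are all specified in advance, and w.o.p. none occurs. Fix such an outcome. We have $L_0=0$. Suppose inductively that $L_i\le b_i$ for $i\le n$. Then equation A.9 gives $|z_i|\le C_1\rho\sqrt{a_i}$ for $i\le n$.

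**Step 2: the length of the filter mean.** For $\lambda=\pm\rho d$, define $Z_i=\int e^{\lambda|\theta|^2/2}\phi_i(\theta)\,d\theta$. Explicitly,
$$\log Z_i=-\tfrac12\log\det(I-\lambda\Gamma_i)+\tfrac\lambda2\,\mu_i^\top(I-\lambda\Gamma_i)^{-1}\mu_i.$$
Since $\|\lambda\Gamma_i\|\le A\rho$ and $\Gamma_n\preceq\Gamma_0$,
$$\log(Z_n/Z_0)=\tfrac\lambda2\big(|\mu_n|^2-q_n+O(\rho a_n)\big).$$

Under the density proportional to $e^{\lambda|\theta|^2/2}\phi_i$, the variable $z_i$ is gaussian with mean $\beta=O(\rho)$ and variance $w\le2v_i$. By equation A.7, $\log(Z_{i+1}/Z_i)=U+V$, where
$$U=\frac{s\beta-J\beta^2/2}{1+Jw},\qquad V=\tfrac12(s^2-J)(w-v)+O(H^2v^2).$$

Under $Q_n$, given $\mathcal F_i$, the score has mean zero and variance $J$. The inequality $e^t\le1+t+t^2$ for $|t|\le1$ bounds the conditional means of $e^{U/2}$ and $e^{V/2}$ by $1$ and $e^{CH^2v^2}$. By Cauchy–Schwarz,
$$(Z_i/Z_0)^{1/4}\exp\Big(-C\sum_{l<i}H_l^2v_l^2\Big)$$
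is a supermartingale. The sum is $O(\Lambda)$ by equation A.6. Thus $\frac14\log(Z_n/Z_0)$ is controlled for both signs of $\lambda$, which proves the first of the relations
$$|\mu_n|^2=q_n+O(\rho a_n),\qquad|\mu_n-\mu_i|^2=q_n-q_i+O(\rho a_n)\quad(i\le n). \tag{A.12}$$
The second follows from the first, because equation A.9 gives
$$\langle\mu_n-\mu_i,\mu_i\rangle=\langle\theta-\mu_i,\mu_i\rangle-\langle\theta-\mu_n,\mu_i\rangle=O(\rho a_n).$$

**Step 3: the total prediction error.** Let $\bar s_i=E[s_i|\theta,\mathcal F_i]$. Equation A.5 and the bound on $z_i$ give $\bar s_i=(1+O(\rho))J_iz_i$.

Let $\zeta_i$ be any prescribed function of $\theta$ and $\mathcal F_i$ that vanishes when $x_i=0$. Apply Hoeffding's lemma under $P$ with a small constant exponent. The resulting supermartingale shows that, except with probability $e^{-b_0}$,
$$\sum_{i<n}(s_i-\bar s_i)\zeta_i\ge-\tfrac1{10}\sum_{i<n}J_i\zeta_i^2-Cb_0\quad\text{for all }n. \tag{A.13}$$

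Put $W_n=(\theta-\mu_n)^\top\Gamma_n^{-1}(\theta-\mu_n)$. The filter recursion gives
$$\sum_{i<n}(2s_iz_i-J_iz_i^2)=W_0-W_n+\sum_{i<n}\frac{s_i^2v_i}{1+J_iv_i}.$$
Let $e=\Gamma_0^{-1}(\mu_n-\mu_0)$. Since $\Gamma_n^{-1}\succeq\Gamma_0^{-1}$, equation A.9 gives
$$W_0-W_n\le\langle\mu_n-\mu_0,e\rangle+2\langle\theta-\mu_n,e\rangle\le Cda_n.$$
Using equation A.6, and equation A.13 with $\zeta_i=z_i$, we conclude that
$$\sum_{i<n}J_iz_i^2\le C\Lambda da_n. \tag{A.14}$$

**Step 4: large prediction errors are rare.** Let $\delta_i=\Lambda^{-10}\sqrt{a_i}$. We claim that
$$\sum_{i<n}J_iz_i^2\,\mathbf 1\{|z_i|>3\delta_i\}\le Cb_n. \tag{A.15}$$
The argument uses the perceptron mistake bound (Novikoff, 1962) and the device of describing a predictor by the times of its mistakes (Ben-David, Pál, & Shalev-Shwartz, 2009).

Start with $w=0$. On trial $i$, as long as $|\langle\theta-w,x_i\rangle|>\delta_i$, add $\pm\delta_ix_i$ to $w$, with the sign of that inner product. Each such move lowers $|\theta-w|^2$ by at least $\delta_i^2$.

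A *code* is a list of at most $K=\lceil21\Lambda^{21}\rceil$ pairs of a trial and a sign. There are $e^{O(\Lambda^{22})}$ codes. A fixed code determines $\mathcal F_i$-measurable vectors $w_i$, by carrying out its moves through trial $i$. We apply equation A.9 to all of these vectors.

Consider any of the first $K$ actual moves, made on a trial $i\le n$. Just after it, the sum of the $\delta^2$ values of all moves so far is at most
$$|\theta|^2-|\theta-w|^2\le\langle\theta,w/|w|\rangle^2\le\big(|\mu_i|+C_1\rho\sqrt{a_i}\big)^2\le5a_i.$$
So at most $10\Lambda^{20}$ of these moves occur while $a_i$ lies in a given dyadic interval. There are at most $2\Lambda$ such intervals. Fewer than $K$ moves therefore occur, and the actual moves form a code.

For each code, set $\zeta_i=\langle w_i-\mu_i,x_i\rangle$ if this has absolute value in $(2\delta_i,\sqrt{a_i}\,]$, and $\zeta_i=0$ otherwise. For a small constant $\beta\le1/6$,
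$$X=\sum_{i<n}(\beta s_i\zeta_i-\beta^2J_i\zeta_i^2)$$
satisfies $E_{Q_n}e^X\le1$. Thus $X\le2b_n$ for every code. By a union bound, equation A.13 also holds for every code.

For the actual code, $\zeta_i\ne0$ implies $z_i/\zeta_i\in[1/2,3/2]$. Equation A.13 then gives
$$\sum s_i\zeta_i\ge\tfrac13\sum J_i\zeta_i^2-Cb_0,$$
and hence $\sum J_i\zeta_i^2\le Cb_n$. Finally, $|z_i|>3\delta_i$ implies $\zeta_i\ne0$. This proves equation A.15.

**Step 5: closing the induction.** Consider a trial with $|z|\le C_1\rho\sqrt a$. Expanding equation A.8 by equation A.5, we find that the increment of $L$ is
$$\Delta L=r+\tfrac12(s^2-J)(v-z^2)+O\big(H|z|^3/\sqrt a+H^2v^2\big).$$
The explicit part has mean zero under $\pi(\cdot|c)$ and size $O(z^2\sqrt{H/a}+Hv)$. The true response law has density $1+O(\sqrt H|z|)$ relative to $\pi(\cdot|c)$. Using $|z|v\le Cd^{-1/2}(z^2+v)$, we obtain
$$\log E[e^{\Delta L}\mid\theta,\mathcal F_i]\le\omega_i\equiv CH_i\Big(\frac{|z_i|^3}{\sqrt{a_i}}+\frac{z_i^2+v_i}{\sqrt d}\Big).$$

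By the supermartingale inequality, w.o.p. the sum of $\Delta L-\omega_i$ over such trials never exceeds $\Lambda^2$. All trials $i\le n$ are of this kind. Split them according to whether $|z_i|>3\delta_i$, and note that $\omega_n=O(1)$. Equations A.6, A.14, and A.15 give
$$L_{n+1}\le\Lambda^2+C+C(\Lambda^{-10}+d^{-1/2})\Lambda da_n+C\rho b_n=o(b_n),$$
since $b_n=\Lambda^{-8}da_n$. The induction is complete. Equations A.9–A.12 therefore hold w.o.p. In particular, w.o.p. the stop at $|\mu_n|^2>4a_n$ is never triggered.

**Step 6: consequences for the posterior.** Suppose an event involving $\theta$ holds w.o.p. By Markov's inequality, its posterior probability is w.o.p. at least $1-d^{-M}$, for any fixed $M$. By Cauchy–Schwarz, its complement contributes similarly little to the posterior mean of any quantity bounded by a polynomial in $d$ and $|\theta|$. For example, $|\theta|\le3$ w.o.p., so $E_n|\theta|^4\le C$ w.o.p.

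Apply equation A.9 to an $\mathcal F_n$-measurable vector that comes within a factor of two of the following supremum. We obtain, w.o.p.,
$$\sup_{|e|\le1}p_n\big\{|\langle\theta-\mu_n,e\rangle|>C_1\rho\sqrt{a_n}\big\}\le d^{-M}. \tag{A.16}$$
This gives the bounds on $m_n-\mu_n$ and $\Sigma_n$ in lemma 1.

Finally, $\log(p_n/\phi_n)$ equals $L_n$ minus the log likelihood ratio of the data under $P$ and $Q_n$. That log ratio is at least $-\Lambda^2$ except with probability $e^{-\Lambda^2}$. Also, $L_n\le d^C(1+|\theta|^2)$ always. Taking posterior means gives the bound on $D_{KL}$. The last sentence of lemma 1 is proved in section A.4.

We record one more consequence. Suppose $n'\le n$ and $q_n-q_{n'}\le\delta^2a_n$, with $1/\Lambda\le\delta\le1$. Let $u$ be the direction of $\mu_{n'}$, and put $r=\langle u,x_n\rangle$. Equation A.12 gives $c_n=r\sqrt{q_n}+O(\delta\sqrt{a_n})$. By equation A.1 and the definition of $h$,
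$$J(c_n)\,|x_n-ru|^2\le(1+C\delta)H_n. \tag{A.17}$$

For the remaining sections, put $\alpha_i=a_0(1+\Lambda^{-2})^i$. *Block $i$* consists of the trials with $\alpha_i\le a_n<\alpha_{i+1}$. There are $O(\Lambda^3)$ blocks, and within a block equation A.17 applies with $\delta=1/\Lambda$.

### A.3 No Design Is Faster

An arbitrary design may use insensitive operating points, so lemma 1 need not apply to it. We remedy this by supplying a little extra information.

Fix $\eta\le\varepsilon/2$ with $\eta h(2)\le1/4$. On trial $n$, reveal an additional, conditionally independent bit $y'\in\{\pm1\}$, with law
$$\tfrac12\Big(1+y'\sqrt{\eta H_n}\,\sin(\langle\theta,x_n\rangle-c_n)\Big).$$
The design ignores these bits, but the filter uses them. They can only increase the total information. The pair $(y,y')$ satisfies equation A.5, with $J_n=J(c_n)+\eta H_n$. So section A.2 applies, and w.o.p. there is no stop.

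**The useful Fisher information.** Let $\Pi$ project orthogonally off the directions of the filter means at the first trials of all blocks. Equation A.17 gives
$$J_n|\Pi x_n|^2\le(1+\eta+C/\Lambda)H_n.$$
Put $F_n=\sum_{i<n}J_ix_ix_i^\top$, and define $\hat D_n$ by
$$B(\hat D_n)=(1+\eta+C/\Lambda)\sum_{i<n}H_i .$$
Then $\operatorname{tr}\Pi F_n\Pi\le B(\hat D_n)$, so equation A.3 applies to $\Pi F_n\Pi$.

The matrices $\Gamma_n$ and $(\Gamma_0^{-1}+\Pi F_n\Pi)^{-1}$ differ by rank $O(\Lambda^3)$, and both have eigenvalues in $[d^{-C},A/d]$. By interlacing,
$$\operatorname{tr}\Gamma_n\ge\hat D_n-C\Lambda^3/d,\qquad\tfrac12\log\det(\Gamma_0\Gamma_n^{-1})\le R(\hat D_n)+C\Lambda^4. \tag{A.18}$$

Since $\Lambda^3/d=o(a_0)$, the first inequality and equation A.2 give $H_n\le(1+o(1))h(q_0+1-\hat D_n)$. Now $T'(D)=B'(D)/h(q_0+1-D)$, and $h$ is nondecreasing. Hence
$$T(\hat D_{n+1})-T(\hat D_n)\le\frac{B(\hat D_{n+1})-B(\hat D_n)}{h(q_0+1-\hat D_n)}\le1+\eta+o(1).$$
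If $N\le(1-\varepsilon)T(D)$, it follows that $\hat D_N\ge D$ w.o.p.

**The Shannon information.** Replacing the marginal law of the data by any other law gives an upper bound on mutual information. For the stopped, augmented experiment, the information is thus at most the expectation of
$$\log\prod_{n<N}\frac{\pi_n(y_n|c_n+z_n)}{\pi_n(y_n|c_n)}=L_N+\tfrac12\log\det(\Gamma_0\Gamma_N^{-1})+\tfrac12(W_0-W_N).$$
This quantity is always at most $CN$. The following bounds hold w.o.p.:

- $L_N\le b_N=o(d)$, by section A.2;
- $W_0\le d+o(d)$, since $W_0$ is $\chi^2_d$;
- $W_N\ge d-o(d)$, by equation A.10;
- the determinant term is at most $R(D)+o(d)$, by equation A.18.

The expectation is therefore at most $R(D)+o(d)$. By the chain rule, removing the stop adds at most $CN$ times the probability of stopping, which is $o(1)$. This proves theorem 1(a). ∎

### A.4 One Step of Infomax

We treat both strategies together. Let $S_n=\Sigma_n$ for infomax and $S_n=\Gamma_n$ for filtered infomax. Define
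$$f_n(x)=J(\langle\mu_n,x\rangle)\,x^\top S_nx,\qquad g_n=f_n(x_n),\qquad K_n=S_n-E_nS_{n+1}\succeq0.$$
The estimates in this section hold w.o.p., simultaneously for all $n\le\min(\sigma,\bar N)$.

**Remaining uncertainty.** Let $j=\lceil da_n/\Lambda^3\rceil$. We claim that
$$\lambda_2(S_n)\ge(1-o(1))\,\lambda_j(\Gamma_n). \tag{A.19}$$
Only the case $S_n=\Sigma_n$ needs proof. In the span of the top $j$ eigenvectors of $\Gamma_n$, choose a subspace of dimension $j-1$ orthogonal to a top eigenvector of $\Sigma_n$. Let $\Pi$ project onto it.

Apply equation A.10 to $\Pi(\theta-m_n)/\sqrt{\lambda_j(\Gamma_n)}$ and take posterior means. Since $\rho da_n=o(j)$,
$$(j-1)\lambda_2(\Sigma_n)\ge E_n|\Pi(\theta-m_n)|^2\ge(1-o(1))\,j\,\lambda_j(\Gamma_n).$$
This proves the claim. In particular, $\lambda_1(S_n)\ge d^{-C}$.

**Available gain.** We next show that
$$\max f_n\ge(1-o(1))H_n\lambda_2(S_n),\qquad\max f_n\ge c_*H_n\lambda_1(S_n), \tag{A.20}$$
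with $c_*>0$ independent of $\eta$.

Let $u$ be the direction of $\mu_n$, and let $r$ attain the maximum in $h(|\mu_n|^2)=(1+o(1))H_n$. There is a unit vector $e\perp u$ with $e^\top S_ne\ge\lambda_2(S_n)$. By the parallelogram identity, one of the two stimuli $ru\pm\sqrt{1-r^2}\,e$ gives the first bound.

For the second, equation A.1 implies $1-|r|\ge c$ and $J(r|\mu_n|)\ge H_n/2$. Take $e$ to be a top unit eigenvector of $S_n$. For a small constant $\beta$, both stimuli $ru\pm\beta e$ lie in the ball and have $J(\langle\mu_n,x\rangle)\ge H_n/4$. One of them has $x^\top S_nx\ge\beta^2\lambda_1(S_n)$.

**The exact information gain.** Fix $x$ and put $t=\langle\theta,x\rangle$ and $t_0=\langle\mu_n,x\rangle$. By equation A.16, conditioning on $|t-t_0|\le C_1\rho\sqrt{a_n}$ changes $G_n(x)$ and the posterior variance of $t$ by less than any fixed inverse power of $d$. This is uniform in $x$.

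On that interval,
$$p(y|t)=(1+O(\rho))\,p(y|t_0),\qquad\partial_tp(y|t)=\partial_tp(y|t_0)+O(\rho\sqrt{H_n}).$$
Expanding $p\log p$ to second order, we find that the conditioned gain is
$$(1+O(\rho))\sum_y\frac{\operatorname{Var}p(y|t)}{2p(y|t_0)}.$$
Write each variance as half the mean squared difference of two independent copies. The mean value theorem then gives
$$2G_n(x)=\big(J(t_0)+O(\rho H_n)\big)\,x^\top\Sigma_nx+O(d^{-M}).$$

For infomax, equation A.20 now shows that $\sup_x|2G_n-f_n|=O(\rho)\max f_n$. Both strategies therefore have $g_n\ge(1-o(1))\max f_n$, and so
$$g_n\ge(1-o(1))H_n\lambda_2(S_n),\qquad g_n\ge\tfrac12c_*H_n\lambda_1(S_n). \tag{A.21}$$

Since $g_n\le J(c_n)\lambda_1(S_n)$, it follows that $J(c_n)\ge c_*H_n/2$. If $\eta<c_*/2$, this excludes $\sigma=n$. Hence $\sigma>\bar N$ w.o.p., which completes the proof of lemma 1. ∎

**From gain to reduction of error.** We claim that
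$$g_n^2\le(1+O(\rho))\,J_n\,x_n^\top K_nx_n.$$
For the filter, this follows from $x_n^\top K_nx_n=J_nv_n^2/(1+J_nv_n)$.

For the exact posterior, put $t=\langle\theta,x_n\rangle$. Then
$$x_n^\top K_nx_n=\operatorname{Var}_n(E_{n+1}t)\ge\frac{\operatorname{Cov}_n(t,s_n)^2}{E_ns_n^2}.$$
On the interval used above, $t\mapsto\sum_yp(y|t)s_n(y)$ has derivative $(1+O(\rho))J_n$. Also, $\operatorname{Var}_nt\ge d^{-C}$ by equation A.21. Thus
$$\operatorname{Cov}_n(t,s_n)=(1+O(\rho))g_n,\qquad E_ns_n^2=(1+O(\rho))J_n,$$
and the claim follows.

Now take $u$, $r$, and $\delta$ as in equation A.17. The triangle inequality gives
$$\sqrt{x_n^\top K_nx_n}\le|x_n-ru|\sqrt{\operatorname{tr}K_n}+\sqrt{u^\top K_nu}.$$
We arrive at
$$g_n\le(1+C\delta)\sqrt{H_n\operatorname{tr}K_n}+C\sqrt{H_n\,u^\top K_nu}. \tag{A.22}$$

### A.5 Infomax Attains the Bound

The conclusions of lemma 1 and equations A.12, A.16, A.17, and A.19–A.22 at time $n$ are $\mathcal F_n$-measurable. Let $\chi$ be the first time any of them fails, capped at $\bar N$. This is a stopping time, and $\chi=\bar N$ w.o.p.

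By passing to subsequences, we may assume either that $D$ is bounded away from zero or that $D\to0$.

**Case 1: $D$ is bounded away from zero.** Put $D_i=1+a_0-\alpha_i$ and $\Delta_i=\alpha_i/\Lambda^2$. In block $i$ we have
$$D_{i+1}<\operatorname{tr}\Gamma_n\le D_i,\qquad H_n=(1+o(1))h_i,\quad\text{where }h_i=h(q_0+1-D_i).$$
We consider only blocks with $D_i>D$.

Since $\Gamma_n\preceq\Gamma_0$,
$$\operatorname{tr}\Gamma_n\le Aj/d+\sum_l\min(\gamma_l,\lambda_j(\Gamma_n)).$$
For the $j$ of equation A.19, $Aj/d=o(\Delta_i)$. Hence $\lambda_j(\Gamma_n)\ge\ell(D_{i+2})$. On the trials of block $i$ before $\chi$, equations A.19 and A.21 give
$$g_n\ge(1-o(1))\,h_i\,\ell(D_{i+2}). \tag{A.23}$$

Suppose trial $n'<\chi$ belongs to block $i$. Let $\tau$ be the earlier of $\chi$ and the first trial beyond the block. Put $\nu=E_{n'}(\tau-n')$, and let $u$ be the direction of $\mu_{n'}$. Optional stopping gives
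$$E_{n'}\sum_{n'\le n<\tau}u^\top K_nu\le\|S_{n'}\|=o(\Delta_i),\qquad E_{n'}\sum_{n'\le n<\tau}\operatorname{tr}K_n\le(1+o(1))\Delta_i. \tag{A.24}$$

We justify the second inequality. For the filter, the sum equals $q_\tau-q_{n'}\le\Delta_i+C/d^2$. For the exact posterior, its mean is $E_{n'}|m_\tau|^2-|m_{n'}|^2$. Lemma 1 gives $|m_n|^2=q_n+O(\rho a_n)$ for $n<\chi$. At such times each response has predictive probability at least $c$, so
$$|m_{n+1}-m_n|^2\le C\|\Sigma_n\|\le C\rho^2a_n.$$
This controls the final step. The mean is therefore at most $\Delta_i+O(\rho\alpha_i)=(1+o(1))\Delta_i$.

Sum equation A.22, with $\delta=1/\Lambda$, over $n'\le n<\tau$. Cauchy–Schwarz and equations A.23 and A.24 give
$$h_i\,\ell(D_{i+2})\,\nu\le(1+o(1))\sqrt{h_i\,\nu\,\Delta_i}.$$
Thus $\nu\le t_i$ for a deterministic number
$$t_i=\frac{(1+o(1))\,\Delta_i}{h_i\,\ell(D_{i+2})^2}\le(1+o(1))\big(T(D_{i+3})-T(D_{i+2})\big).$$
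The $o(1)$ terms are uniform in $i$. By equation A.4, $\sum_it_i\le(1+o(1))T(D)$.

Each $t_i$ is a small part of this total. Indeed, $t_i\le C\Lambda^{-2}d^2a_0^{2-k}$. Integrating equation 2.2 over $[1-\min(a_0,1/A),1]$ gives $T(D)\ge cd^2a_0^{2-k}$. Hence $\max_it_i\le C\Lambda^{-2}T(D)$.

Let $\nu_i$ be the number of trials in block $i$ before $\chi$. From any such trial, the expected number remaining is at most $t_i$. Expand $\nu_i^l$ over ordered $l$-tuples of trials and condition successively. This shows that its conditional mean at the start of the block is at most $l!\,t_i^l$ (the argument of Khas'minskii, 1959).

With $\lambda=\Lambda^{3/2}/T(D)$, we obtain
$$E\,e^{\lambda\sum_i\nu_i}\le\prod_i(1-\lambda t_i)^{-1}\le e^{(1+o(1))\Lambda^{3/2}}.$$
By Markov's inequality, $\sum_i\nu_i<(1+\varepsilon)T(D)$ w.o.p. Therefore
$$\operatorname{tr}\Gamma_N\le D\quad\text{w.o.p., for }N=\lceil(1+\varepsilon)T(D)\rceil. \tag{A.25}$$
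Lemma 1 now gives $\mathrm{risk}_N=1+q_0-E|m_N|^2\le D+o(1)$, as required.

**Case 2: $D\to0$.** Fix a small $\delta>0$ with $\delta^2\le1/A$. Put $N_1=\lceil(1+\varepsilon)T(\delta^2)\rceil$, $N'=N-N_1$, and $\bar h=h(1+q_0)$. For $D'\le\delta^2$ we have $\ell(D')=D'/d$. So equation 2.2 gives
$$N'\ge(1+\varepsilon-o(1))\,\frac{d^2}{\bar hD}. \tag{A.26}$$

For $N_1\le n\le N$, the events $\mathcal E_n=\{\operatorname{tr}\Gamma_{N_1}\le\delta^2,\ \chi>n\}$ decrease with $n$. They hold w.o.p., by equation A.25. Let $u$ be the direction of $\mu_{N_1}$, and define
$$\Psi_n=\operatorname{tr}S_n+\delta^{-2}u^\top S_nu.$$

On $\mathcal E_n$, we have $q_n-q_{N_1}\le2\delta^2a_n$ and $H_n=(1+O(\delta))\bar h$. Square equation A.22, using $(\xi+\xi')^2\le(1+\delta)\xi^2+(1+1/\delta)\xi'^2$. For small $\delta$, this yields
$$g_n^2\le(1+C\delta)\,\bar h\,(\Psi_n-E_n\Psi_{n+1}). \tag{A.27}$$
Meanwhile, equation A.21 gives, for large $d$,
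$$\Psi_n\le d\lambda_2(S_n)+(1+\delta^{-2})\lambda_1(S_n)\le(1+C\delta)\,dg_n/\bar h.$$
Hence, on $\mathcal E_n$,
$$E_n\Psi_{n+1}\le\Psi_n-\beta\Psi_n^2,\qquad\beta=(1-C\delta)\bar h/d^2. \tag{A.28}$$

For infomax, put $\psi_n=E[\Psi_n;\mathcal E_n]$. Jensen's inequality gives $\psi_{n+1}\le\psi_n-\beta\psi_n^2$, and so $\psi_N\le1/(\beta N')$. Therefore
$$\mathrm{risk}_N=E\operatorname{tr}\Sigma_N\le\frac1{\beta N'}+o(D).$$

For filtered infomax, $\Gamma_{n+1}$ is $\mathcal F_n$-measurable. Equation A.28 thus gives $\Psi_n\le1/(\beta(n-N_1))$ pathwise on $\mathcal E_N$. Sum equation A.27 over the last $\lfloor N'/2\rfloor$ trials, on which $g_n\ge c\|\Gamma_n\|\ge c\|\Gamma_N\|$. This gives $\|\Gamma_N\|\le Cd/N'$. By equation A.11,
$$|\theta-\mu_N|^2\le\frac{1+o(1)}{\beta N'}\quad\text{w.o.p.}$$
The stopped filter mean is a bounded estimator, and the posterior mean does at least as well. So $\mathrm{risk}_N\le(1+o(1))/(\beta N')+o(D)$ here too.

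For $\delta$ small enough in terms of $\varepsilon$, equation A.26 makes both bounds at most $D$. This proves theorem 1(b), and corollary 1 follows at once. ∎
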